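# Deleting One Point Scrambles Complete and Average Linkage on Independent Gaussian Dissimilarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete and average linkage often return a different dendrogram after one data point is removed. We prove that, on structureless data, this instability destroys all large-scale structure. Let the dissimilarities between $n$ points be i.i.d., with any continuous law for complete linkage and a Gaussian law for average linkage, and delete one point. For every fixed $\epsilon>0$, with high probability, the old and new clusters of more than $n^\epsilon$ points, and all unions of them, overlap as independent sets would, up to $o(n)$ points. Consequently, the two dendrograms agree on a $1/3+o(1)$ fraction of triples, which is the chance level. The average sensitivity is $\Theta(n)$, which is the largest possible order. The same holds for uniform points on a sphere of dimension $d\gg n^3$. By contrast, single linkage on i.i.d. continuous dissimilarities changes an expected $O(n^{-2/3})$ fraction of triples.

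## 1 Introduction

A dendrogram is usually read as a description of the data, so its large clusters should not depend on the presence of any one point. The paper *Average Sensitivity of Hierarchical Clustering* (ASHC) formalized this requirement through the deletion of a random point and proposed a stable divisive algorithm. Its motivation is that the standard linkage methods are unstable, which it supports by a small example and by experiments.

That evidence leaves the nature of the instability open. A deletion changes a few early merges. As $n$ grows, these changes might be absorbed into larger clusters, and reach the top of the tree only on specially arranged inputs. They might also be amplified from level to level on typical inputs.

In this work, we show that amplification occurs, to the fullest extent, in the basic model of data without clusters. We take i.i.d. dissimilarities, continuous for complete linkage and Gaussian for average linkage. After one deletion, the large clusters containing a random point in the old tree give asymptotically no information about those containing it in the new tree (Theorem 4.2). Both algorithms are deterministic, and only a $2/n$ fraction of their input has been removed.

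The proof identifies the mechanism. At first, both algorithms work in nearly synchronous stages that pair up clusters of equal size. Within a stage, a displaced cluster takes the partner of another cluster, which then takes the partner of a third, and so on. This chain creates many displaced clusters for the next stage. The difference between the two runs therefore reaches almost every point while the clusters are still small. We then show that this difference almost never heals, and that a few more stages make the two partitions independent in a sense that no later merging can undo.

Our results are asymptotic. They do not cover Ward's method or data of fixed dimension.

## 2 Related Work

**Stability of Linkage Methods** Carlsson and Mémoli (2010) showed that single linkage is stable under small metric perturbations, whereas complete and average linkage are not; see also Martínez-Pérez (2013). Mazumder et al. (2026) studied single linkage under sparse edits. These works concern arbitrary or constructed inputs.

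**Average Sensitivity** ASHC adapted the notion of Varma and Yoshida (2021) to trees. Li et al. (2025) gave a stable hierarchical $k$-median algorithm, together with constructed datasets on which single linkage is sensitive. We know of no earlier sensitivity lower bound for complete or average linkage on i.i.d. dissimilarities.

**Noise Sensitivity and Chaos** Decorrelation under small perturbations is a central theme in probability (Benjamini et al., 1999; Chatterjee, 2014). Other objects used in clustering need far larger perturbations than ours. For example, the top eigenvector of a Wigner matrix decorrelates only when about $n^{5/3}$ random entries are resampled (Bordenave et al., 2020).

**Techniques** Deleting a vertex changes a greedy matching along an alternating path, a fact familiar from the analysis of online matching (Karp et al., 1990). Our Lemma B.1 adapts the proof of Janson's inequality by Boppana and Spencer (1989). Removing a cluster to study its surroundings, as in (G2) below, is the cavity idea from statistical physics.

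## 3 Preliminaries

Logarithms are natural unless a base is shown. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

### 3.1 Linkage Methods

A linkage method starts from singletons and repeatedly merges the two closest clusters. The distance between two clusters is the maximum, mean, or minimum dissimilarity between their points for *complete*, *average*, or *single* linkage, respectively. This distance is the *height* of the merge. The resulting binary tree *resolves* each triple of points by specifying which two are joined first.

### 3.2 Average Sensitivity

Let $T$ and $T'$ be trees on $V=\{1,\dots,n\}$ and $V-v$, with ordered children. A *position* is a sequence of left and right moves from the root. Following ASHC, $d_v(T,T')$ counts the positions at which the left child clusters or the right child clusters differ, ignoring $v$. Missing clusters count as empty. Hence $d_v(T,T')\le 2n$. The average sensitivity of an algorithm $\mathcal A$ is $\frac1n\sum_v d_v(\mathcal A(V),\mathcal A(V-v))$.

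### 3.3 Harris's Inequality

**Lemma 3.1** (Harris (1960)). *Under a product measure on real coordinates, an increasing event $E$ and a decreasing event $F$ satisfy $\Pr[E\cap F]\le\Pr[E]\Pr[F]$.*

## 4 Average Sensitivity of Linkage Methods on Random Data

### 4.1 Data Model

**Definition 4.1.** Let the dissimilarities of the pairs of $V$ be i.i.d. In *model (C)*, their law is continuous and we run complete linkage. In *model (A)*, their law is Gaussian and we run average linkage.

Adding a constant to all dissimilarities does not affect the tree, so negative values are harmless. Fix $v\in V$, and let $T$ and $T'$ be the outputs on $V$ and $V-v$.

### 4.2 Theoretical Properties

**Theorem 4.2.** *Fix $\epsilon>0$. In models (C) and (A), there is a sequence $\delta_n\to0$ such that the following holds w.h.p. Cutting $T$ and $T'$ at a suitable common height gives partitions $\mathcal P$ and $\mathcal P'$ whose parts have at most $n^\epsilon$ points, and*
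$$\left|\,|S\cap S'|-\frac{|S|\,|S'|}{n}\right|\le\delta_n n$$
*for every union $S$ of parts of $\mathcal P$ and every union $S'$ of parts of $\mathcal P'$.*

Every cluster with more than $n^\epsilon$ points is such a union. The theorem has the following consequences.

**Corollary 4.3.** *In models (C) and (A), the following hold w.h.p.*

1. *Fix $\epsilon>0$. For any $q\le n^{1-\epsilon}$, cut both trees into $q$ clusters and number them arbitrarily as $S_1,\dots,S_q$ and $S'_1,\dots,S'_q$. Then, uniformly, $\sum_a|S_a\cap S'_a|=\sum_a|S_a||S'_a|/n+o(n)$.*
2. *The fraction of triples of $V-v$ that $T$ and $T'$ resolve in the same way is $1/3+o(1)$.*
3. *The average sensitivity is at least $n/7$, however the children are ordered.*

**Corollary 4.4.** *Theorem 4.2 and Corollary 4.3 also hold for complete and average linkage on $n$ independent uniform points of the unit sphere in $\mathbb R^d$, with Euclidean distances, provided that $d/n^3\to\infty$.*

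The absence of true clusters does not by itself force this behavior:

**Proposition 4.5.** *For single linkage on i.i.d. continuous dissimilarities, the expected fraction of triples whose resolution changes upon deleting $v$ is $O(n^{-2/3})$.*

## 5 How a Deletion Spreads

In this section, we set up the analysis and state its main steps. The proofs are in the appendices.

### 5.1 Blocks and Stages

By a decreasing change of variables, affine in model (A), we replace the dissimilarities with similarities $g_e$. These are standard exponential in (C) and standard Gaussian in (A). For a nonempty set $W$ of pairs, define
$$\tau(W)=\frac{\log n}{\min_{e\in W}g_e}\quad\text{in (C)},\qquad \tau(W)=\frac{2\log n}{(\operatorname{mean}_{e\in W}g_e)_+^2}\quad\text{in (A)}.$$
We call $W$ *ripe* at time $t$ if $\tau(W)\le t$. Its *strength* is $\sigma(W)=|W|/\tau(W)$. For $x>0$ we have $\Pr[\sigma(W)\ge x]=f(x)$, where $f(x)=n^{-x}$ in (C) and $f(x)=\Pr[N(0,1)\ge\sqrt{2x\log n}]$ in (A). The *p-value* of $W$ is $f(\sigma(W))$.

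The *block* $A\times B$ is the set of pairs between disjoint sets $A$ and $B$. The value of $\tau$ on a disjoint union lies between its values on the parts. Hence the algorithm can be run in continuous time: two current clusters merge as soon as their block is ripe. *Run 1* is on $V$ and *run 2* is on $V-v$. Almost surely, disjoint blocks do not ripen at the same finite time.

We fix $\epsilon$ smaller than a suitable absolute constant, and prove Theorem 4.2 with $3\epsilon$ in place of $\epsilon$. Put
$$R=\lfloor\epsilon\log_2n\rfloor,\quad M=n^{3\epsilon},\quad \beta=10^{-6}\epsilon,\quad t_{-1}=0,\quad t_r=4^r/0.99 .$$
Exponents written $O(1)$ or $O(\epsilon)$ hide absolute constants. *Stage $r$* is the interval $(t_{r-1},t_r]$. When discussing it, we write $s=2^r$ and $k=n/s$.

Singletons are *regular of level $0$*. A cluster is *regular of level $r+1$* if it is formed in stage $r$ from two regular clusters of level $r$, called its *halves*, and is still a cluster at time $t_r$. All other clusters at time $t_r$ are *irregular*.

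**Lemma 5.1.** *W.h.p., the following hold in both runs, for all $0\le r\le R$ and every cluster $B$ at a time $0<t\le t_r$.*

- *(G1) $|B|\le10\cdot4^r\le M$.*
- *(G2) $\sum_{C}f(|B||C|/t)\le6|B|\log n$, where $C$ ranges over the other current clusters of the run.*
- *(G3) At most $n^{0.991}$ points lie in irregular clusters at time $t_r$.*
- *(G4) $f(2^{r+1}|B|/t)\le n^{-0.999}$.*

We call a history *good* if it has not yet violated these conditions.

### 5.2 Growth and Saturation

A cluster is *common* at time $t$ if it is then a cluster of both runs, with the same subtree. Let $D(t)$ be the number of points outside common clusters. It is nondecreasing, and $D(0)=1$. First, chains of displaced partners make $D$ nearly linear.

**Lemma 5.2.** *Let $r_1=\lfloor(\beta/10)\log_2n\rfloor$. W.h.p., $D(t_{r_1})>n^{1-3\beta}$.*

Call two disjoint subclusters of one run *linked* if a current cluster of the other run meets both. The next lemma says that differences rarely heal.

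**Lemma 5.3.** *W.h.p., for each run and each $1\le r\le R+1$, we can declare at most $n^{0.992}$ regular clusters of level $r$ exceptional so that every other one, $A=A_1\cup A_2$, satisfies the following at time $t_{r-1}$.*

- *(i) Either $A$ is common, or its halves are not linked.*
- *(ii) $\sigma(A_1\times A_2)\le1.05$.*
- *(iii) For any other nonexceptional regular cluster $B=B_1\cup B_2$ of the run, at most one of the four pairs $(A_i,B_j)$ is linked.*

**Lemma 5.4.** *Let $r_2=\lfloor R/2\rfloor$. Then $D(t_{r_2})/n\to1$ in probability.*

From then on, the merges of run 1 are almost unconstrained by run 2, even if we reveal run 2 far into the future. They therefore average out every union of clusters of run 2. This gives Theorem 4.2 (Appendix F).

## 6 Conclusions

We proved that one deletion reduces the large-scale agreement of complete and average linkage to chance level on i.i.d. Gaussian dissimilarities, and on random points of a sphere of very high dimension. The effect is already irreversible when the clusters have $n^\epsilon$ points. It remains open whether Ward's method behaves in the same way, and how fast the dimension must grow for the effect to occur.

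## References

- ASHC. *Average Sensitivity of Hierarchical Clustering.* Manuscript.
- L. Addario-Berry, N. Broutin, B. Reed. Critical random graphs and the structure of a minimum spanning tree. *Random Structures & Algorithms*, 2009.
- I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 1999.
- R. Boppana, J. Spencer. A useful elementary correlation inequality. *J. Combin. Theory A*, 1989.
- C. Bordenave, G. Lugosi, N. Zhivotovskiy. Noise sensitivity of the top eigenvector of a Wigner matrix. *Probab. Theory Related Fields*, 2020.
- S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 2016.
- G. Carlsson, F. Mémoli. Characterization, stability and convergence of hierarchical clustering methods. *JMLR*, 2010.
- S. Chatterjee. *Superconcentration and Related Topics.* Springer, 2014.
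- T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.
- T. Jiang, D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.*, 2015.
- R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.
- S. Li, W. He, R. Bai, P. Peng. Average sensitivity of hierarchical $k$-median clustering. arXiv:2507.10296, 2025.
- A. Martínez-Pérez. Gromov–Hausdorff stability of linkage-based hierarchical clustering methods. arXiv:1311.5068, 2013.
- A. Mazumder, A. Roy, P. Rathore. On Hamming–Lipschitz type stability of the subdominant (minmax) ultrametric. arXiv:2608.04014, 2026.
- N. Varma, Y. Yoshida. Average sensitivity of graph algorithms. *SODA*, 2021.

## A Estimates for Blocks

The two models enter the proof only through the following lemma and the facts in Section 5.1.

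**Lemma A.1.** *For large $n$ and fixed sets of pairs, the following hold.*

- *(a) $f(x)\le n^{-x}$, and $f(x)\ge n^{-x}/\log n$ for $x\le2$.*
- *(b) If $|W|\le|W'|$ and $|W\cap W'|\le|W'|/2$, then both sets are ripe at time $t$ with probability at most $n^{-4|W|/(3t)}$.*
- *(c) Let $t'\le t$. If $t'\le t/2$ or $|W\cap W'|\le|W'|/2$, then $\Pr[\tau(W')\le t'\mid\tau(W)=t]\le n^{-|W'|/(12t')}$.*
- *(d) If $W_0\subset W$, $|W_0|\le|W|/2$, $\sigma(W)\ge x$ and $\sigma(W_0)\le1.1x$, then $\sigma(W\setminus W_0)\ge x/15$.*

*Proof.* Part (a) follows from the standard Gaussian tail bounds.

In (C), part (b) follows from $|W\cup W'|\ge3|W|/2$. By memorylessness, the probability in (c) is at most $n^{-|W'|/t'+|W\cap W'|/t}$. In (d), the remaining strength is at least $x/2$.

In (A), the sum of the two means in (b) has variance at most $3/|W|$. In (c), the mean over $W'$ has conditional variance at most $1/|W'|$. Its conditional expectation is at most $1/\sqrt2$ times the required threshold, and $(1-1/\sqrt2)^2>1/12$. In (d), the sum over $W$ is at least $z=\sqrt{2x|W|\log n}$, the sum over $W_0$ is at most $\sqrt{0.55}\,z$, and $(1-\sqrt{0.55})^2>1/15$. ∎

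The *history* $\mathcal H_{u_1,u_2}$ records the merges of run $i$ up to time $u_i$, for $i=1,2$, and all similarities inside the resulting clusters. A pair is *free* if it lies inside none of these clusters. A block is free if all its pairs are. Let $\Pr_0$ be the original product law of the free similarities.

**Lemma A.2.** *Given the history, every increasing event $E$ of the free similarities has probability at most $\Pr_0[E]$.*

*Proof.* The history determines the merge times. Consider two clusters $a,b$ of one run that have coexisted and have not merged with each other. Let $u_{ab}$ be the end of their coexistence, or $u_i$ if they still coexist. They impose the *constraint* $\tau(a\times b)>u_{ab}$.

By induction on the merges, an assignment of the free similarities reproduces the history exactly when it meets all constraints, up to a null set. So the conditional law is $\Pr_0$ conditioned on the constraints. They form a decreasing event, and Lemma 3.1 applies. ∎

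We also use Lemma A.2 at random times $(u_1,u_2)$, where the decision to stop depends only on $\mathcal H_{u_1,u_2}$. For finitely many possible times, this follows by summation. The general case follows by rounding the times up to a grid of vanishing mesh, since the clusters are piecewise constant and right-continuous.

## B Proof of Lemma 5.1 and Merge Rates

### B.1 Proof of Lemma 5.1

*(G1).* The set of pairs inside a cluster at time $t$ is ripe at $t$. For a fixed set of $a\ge2$ points, the internal pairs are ripe at time $(a-1)/8$ with probability at most $n^{-4a}$. A union bound gives $|B|\le1+8t$ for all $B$ and $t$.

*(G2).* If $B$ is a cluster at time $t$, the other clusters are exactly those at time $t$ of the run with $B$ removed. Fix $B$ and condition on that run. It visits at most $n$ partitions.

For each partition, consider the time, if any, at which the sum in (G2) equals $6|B|\log n$. The blocks $B\times C$ are independent and unconditioned, so the probability that none is ripe at that time is at most $n^{-6|B|}$. The total failure probability is at most $\sum_{b\ge1}n^{b+1-6b}=o(1)$.

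*(G3).* An irregular cluster at time $t_r$ is of one of three kinds.

1. It contains a cluster that was irregular at time $t_{r-1}$.
2. It is an unmerged regular cluster of level $r$. By (G2), there are at most $1+6s\log n/f(0.99)=n^{0.99+O(\epsilon)}$ of these.
3. It is a union of at least three regular clusters of level $r$.

A cluster of the third kind contains a merged pair of regular clusters that then merged with a third one or with another merged pair. Apply Lemma A.2 to this run alone at time $t_{r-1}$. The expected number of such configurations is at most $n^{3-3(0.99)}+n^{4-6(0.99)}\le2n^{0.03}$.

By Markov's inequality and induction on $r$, w.h.p. there are always at most $n^{0.99+O(\epsilon)}$ irregular clusters. Each has at most $M$ points.

*(G4).* By (G3), at least $n/2^{r+2}$ clusters have size $2^{r+1}$ at time $t_r$. At every earlier time, at least as many have size at most $2^{r+1}$. Now apply (G2) and (G1). ∎

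### B.2 Merge Rates

**Lemma B.1.** *Let $r\le R$ and $t_{r-1}\le u<t\le t_r$. Let $A$ and $C$ be distinct regular clusters of level $r$ that exist in one run at time $u$. Condition on a good history, either $\mathcal H_{u,u}$ with $C$ common, or $\mathcal H_{u,0}$ with both clusters in run 1.*

*Then the conditional density of $\tau(A\times C)$ at $t$ is at most $1+o(1)$ times its unconditional density. The ratio is at least $1-o(1)$ if $t\ge2t_{r-1}$ and either $u=t_{r-1}$ or the following holds:*

*(∗) Every cluster other than $A$ that meets $A$, and exists at some time in $[t_{r-1},u]$, has at most half of its points in $A$.*

*Proof.* Put $W=A\times C$. Call a constraint *near* if its block meets $W$, and let $F$ be the event that all other constraints hold.

In a near constraint, one cluster $a$ belongs to the subtree of $C$, and the other cluster $b$ meets $A$ and avoids $C$. So $a\times b$ is free, and there are $M^{O(1)}$ near constraints. If $a$ has level $j$, then $u_{ab}\le t_j$. Hence (G4) and Lemma A.1(a) give $|a||b|/u_{ab}\ge0.49$.

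By Lemma 3.1, all constraints hold with $\Pr_0$-probability between $(1-M^{O(1)}n^{-0.49})\Pr_0[F]$ and $\Pr_0[F]$. Given $\tau(W)=t$, this probability is still at most $\Pr_0[F]$, because $F$ does not involve $W$. Bayes' rule gives the upper bound.

For the lower bound, fix the similarities on $W$, apply Lemma 3.1 to the others, and average. Given $\tau(W)=t$, all constraints hold with probability at least
$$\Pr\nolimits_0[F]\Big(1-\sum_{\text{near}}\Pr\nolimits_0[\tau(a\times b)\le u_{ab}\mid\tau(W)=t]\Big).$$
If $u_{ab}\le t_{r-1}$, the summand is at most $n^{-0.04}$ by Lemma A.1(c). Otherwise $a=C$. Then either $b=A$ and the summand is zero, or (∗) and Lemma A.1(c) give the same bound. The sum is therefore $o(1)$. ∎

We use this lemma in two ways.

**Rates.** Measure time in stage $r$ by $\rho=f(s^2/t)$, so that the unconditional density is $1$. Letting $t\downarrow u$, we see that $A$ and $C$ merge at rate at most $2$. Under the additional hypotheses, they merge at rate at least $1/2$.

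**Isolated pairs.** Take $u=t_{r-1}$, let $A,C$ belong to run 1, and fix $\lambda\in(0,1)$. A block between regular clusters of level $r$ is *early* if its p-value is at most $p=\lambda/k$. Note that $f(1.98)=o(p)$ and $p<f(0.99)$.

Call $\{A,C\}$ *isolated* if its block is early and no other free block at $A$ or $C$ in run 1 is early. Lemma B.1, and Lemma A.2 for two disjoint blocks, give
$$\Pr[\{A,C\}\text{ is isolated}\mid\text{history}]\ge(1-o(1))p-2kp^2=(1-2\lambda-o(1))\,p.\tag{1}$$
Isolated pairs are disjoint. Considering the first of $A,C$ to merge, we see that one of three things happens:

- they merge with each other;
- one of them lies in an irregular cluster at time $t_r$;
- $A$ merges with a regular cluster across a block that was not free.

## C Proof of Lemma 5.2

Fix $r\le r_1$, so that $s\le n^{\beta/10}$. Let $\mathcal E$ be the event that the history is good up to $t_r$ and $D(t_r)\le n^{1-3\beta}$. We bound the probabilities of failures intersected with $\mathcal E$, and never condition on $\mathcal E$. In particular, if a list of blocks revealed over time has at most $N$ members on $\mathcal E$, we apply Lemma A.2 to its first $N$ members.

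Let $\mathcal C_t$ be the set of regular clusters of level $r$ that are common at time $t$, and put $m=kn^{-\beta}$. The *window* is the part of stage $r$ up to and including the first time at which $|\mathcal C_t|<m$. On $\mathcal E$, this time occurs within the stage, by (G3).

If a cluster of size $s$ merges during the window, apply (G2) to its partner. On $\mathcal E$, the p-value of the merge is at most
$$\frac{60s^2\log n}{m-1}\le n^{-1+2\beta}.\tag{2}$$

### C.1 One Step of a Chain

A current regular cluster $A$ of level $r$ is *loose* if:

- (L1) It meets at most two clusters of the other run. Each of these has at least $s$ points, at most half of them in $A$.
- (L2) For every union $B$ of other clusters of its own run, the set $W_0$ of non-free pairs in $A\times B$ is either empty or satisfies $|B|\ge s$, $|W_0|\le s|B|/2$ and $\sigma(W_0)\le1.05|B|/s$.

Merges in the other run preserve (L1). At time $0$, the cluster $\{v\}$ is loose.

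**Lemma C.1.** *Let $A$ be loose at a stopping time $u\in[t_{r-1},t_r]$. Except with conditional probability $O(n^{-\beta})$, if $\mathcal E$ holds and $A$ merges during the window, then its partner $C$ has these properties:*

- *$C$ belongs to $\mathcal C_t$ just before the merge;*
- *$\sigma(A\times C)\le1.05$;*
- *$C$ is a loose cluster of the other run just after the merge;*
- *$A\cup C$ is still a cluster at time $t_r$.*

*Proof.* We exclude four events.

**Event 1.** Some $C\in\mathcal C_u$ has $\sigma(Z\times C)>1.05$, where $Z$ is $A$ or a nonempty intersection of $A$ with a cluster of the other run at time $u$. These blocks are free, so the probability is at most $3n^{-0.05}$.

**Event 2.** Either $A$ merges during the window with a cluster $B\notin\mathcal C_u$, or it merges with some $C\in\mathcal C_u$ and $A\cup C$ then merges with a cluster $B$ by time $t_r$.

To bound this, stop the other run at time $u$ and follow only the run of $A$. Write $P$ for $A$ or $A\cup C$. Apply Lemma A.2 to each pair $(P,B)$ at the first time, from $u$ on, at which both clusters exist. There are four cases.

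- The block is not free. There are $M^{O(1)}$ such pairs, and the non-free part is the set $W_0$ of (L2). By Lemma A.1(d) with $x=0.99|B|/s$, a merge requires the free part to have strength at least $1/16$. This has probability at most $n^{-1/16}$.
- The block is free and $|P||B|\ge2s^2$. There are $O(n)$ such pairs, each ripe at $t_r$ with probability at most $n^{-1.98}$.
- The block is free, $P=A\cup C$, and $|B|<s$. Then $B$ consists of clusters that were irregular at $t_{r-1}$, which leaves at most $2n^{0.991}$ choices. By (G4), a merge requires a p-value of at most $n^{-0.999}$.
- The block is free, $P=A$, and $|B|<2s$. Then $B$ is a non-common regular cluster or contains an irregular one. There are at most $n^{1-3\beta}+Mn^{0.991}$ choices, and (2) applies.

The total probability is $O(n^{-\beta})$. For the remaining events, we follow both runs.

**Event 3.** Let $Y$ be a cluster of the other run that meets $A$. Let $C\in\mathcal C_u$ still be common when $Y$ is created, or at time $u$ if $Y$ already exists. The event is that, for some such $Y$ and $C$, both $A\times C$ and $Y\times C$ are ripe at $t_r$. By (L1) and Lemma A.1(b), its probability is at most $M^{O(1)}n^{1-1.32}$.

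**Event 4.** Some $C\in\mathcal C_u$ first merges, in the other run only, with a cluster disjoint from $A$, and later merges with $A$ during the window. Just after the first merge, $A\times C$ is still free. At most $n^{1-3\beta}$ clusters $C$ stop being common in this way. By (2), the probability is at most $n^{-\beta}$.

Suppose that none of these events occurs and that $A$ merges during the window with $C$. By Events 2–4, $C$ is common until that moment, it does not merge simultaneously in the other run, and $A\cup C$ survives until $t_r$. Event 1 gives the bound on the strength.

It remains to check that $C$ is loose. It meets only $A\cup C$, which gives (L1). For a union $B$ of other clusters of its run, the non-free part of $C\times B$ is $C\times(A\cap B)$. If this is nonempty, then (L1) for $A$ gives $|B|\ge s$ and $|A\cap B|\le|B|/2$. Also, $A\cap B$ is one of the sets $Z$ in Event 1. This gives (L2). ∎

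### C.2 Chains Multiply

Fix an integer $K$ with $(K-4)/2\ge2^{20/\beta}$. Start from a cluster $A_0$ that is loose at time $t_{r-1}$. Let $A_{i+1}$ be the partner of $A_i$, regarded as a cluster of the other run.

Stop after $K$ steps or at the end of the window. Also stop if the history violates $\mathcal E$, or if a merge violates one of the first three properties in Lemma C.1. By that lemma, the probability that $\mathcal E$ holds and some step violates any of the four properties is $O(Kn^{-\beta})$.

We show that the window is unlikely to end first. Write $j=|\mathcal C_t|$. From time $2t_{r-1}$ until we stop, let

- $N$ be the sum of $1/j$ over merges of two members of $\mathcal C_t$, with $j$ taken just before the merge;
- $Q$ be the number of merges of the current $A_i$ with a member of $\mathcal C_t$;
- $\Lambda=\int j\,d\rho$.

Merges of the first kind have rate at most $j^2$. Each $A_i$ satisfies (∗), so merges of the second kind have rate at least $j/2$. Since $e^{1/j}-1\le2/j$ and $(1-e^{-1})/2>1/4$, both $e^{N-2\Lambda}$ and $e^{\Lambda/4-Q}$ are supermartingales.

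By Lemma A.2, the expected number of merges within $\mathcal C_t$ before time $2t_{r-1}$ is at most $n^{0.02}$. On $\mathcal E$, at most $n^{1-3\beta}+n^{0.991}=o(m)$ clusters leave $\mathcal C_t$ in any other way, because each becomes non-common or ends in an irregular cluster. So, except with probability $n^{-1/2}$, we have $j\ge k/2$ at time $2t_{r-1}$.

If the window then ends first, summing $1/j$ from $k/2$ down to $m$ gives $N\ge(\beta/3)\log n$, while $Q\le K$. Split according to whether $\Lambda\le(\beta/12)\log n$. The two supermartingales bound the probability by $n^{-\beta/6}+e^Kn^{-\beta/48}$.

Thus, except with probability $O(n^{-\beta/48})$, either $\mathcal E$ fails or the chain completes $K$ steps with all four properties. In the latter case, the sets $P_i=A_i\cup A_{i+1}$, for $0\le i<K$, are regular of level $r+1$ and belong alternately to the two runs.

For $2\le i\le K-3$, the cluster $P_i$ is loose at time $t_r$. Indeed, it shares one half with each of $P_{i-1}$ and $P_{i+1}$, which gives (L1). Its non-free outgoing pairs form the blocks $A_i\times A_{i-1}$ and $A_{i+1}\times A_{i+2}$, which lead to $P_{i-2}$ and $P_{i+2}$. Each has strength at most $1.05$, and their union has strength at most $2.1$. This gives (L2).

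Different successful chains give different clusters. Indeed, for $i\ge1$, the cluster $A_i$ is common at $t_{r-1}$ and determines $A_{i-1}$ as its first partner in either run, whereas $A_0$ is not common.

By Markov's inequality, except with probability $O(n^{-\beta/48})$, either $\mathcal E$ fails or at least half of the chains succeed. The number of loose clusters then grows by a factor of at least $(K-4)/2$. Such growth in all stages $r\le r_1$ would give more than $2n$ clusters, which is impossible. A union bound over the stages and Lemma 5.1 complete the proof. ∎

## D Proof of Lemma 5.3

We use induction, with no exceptional clusters at level $0$. Condition on a good history $\mathcal H_{t_{r-1},t_{r-1}}$. Join two clusters of different runs if they intersect, and measure distances in this graph. Its degrees are at most $M$. The induction hypothesis has two consequences, which also hold for $r=0$.

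First, by (i), a nonexceptional non-common regular cluster shares at most $s/2$ points with any cluster of the other run.

Second, the block between two linked nonexceptional regular clusters $A,B$ is ripe at $t_r$ with probability at most $n^{-1/16}$. By (iii), its non-free pairs lie in one quarter $W_0=A_i\times B_j$. These halves coexisted until the first of $A,B$ was formed. By (ii), that happened at a time at least $|W_0|/1.05$. So $\sigma(W_0)\le1.05$, and the claim follows from Lemmas A.1(d) and A.2.

Now consider the regular clusters $A=A_1\cup A_2$ of level $r+1$. Declare $A$ exceptional if it has an exceptional half, or if it meets an irregular cluster of the other run at time $t_r$. The number of these is at most the previous number of exceptions plus $n^{0.991}$. We add further exceptions for each condition.

**Condition (ii).** By Lemma A.2 for one run, the expected number of violations is at most $n^{2-1.05}$.

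**Condition (i).** Suppose that $A$ is not common and that a regular cluster $E=E_1\cup E_2$ of the other run meets both halves. If the halves were already linked at $t_{r-1}$, the second consequence bounds the expected number of such $A$ by $M^{O(1)}n^{15/16}$.

Otherwise $A_1\times A_2$ is free, and we may assume that $E_1$ meets $A_1$ and $E_2$ meets $A_2$. If $E_1,E_2$ were linked, then $A_1,A_2$ were within distance $4$. The expected number of such ripe blocks is at most $M^{O(1)}n^{0.01}$.

In the remaining case, both $A_1\times A_2$ and $E_1\times E_2$ are free. The halves of $A$ were not both common, since otherwise $A=E$ would be common. By the first consequence, the two blocks share at most half of their pairs. Lemma A.1(b) bounds the expected count by $M^{O(1)}n^{2-1.32}$.

**Condition (iii).** Suppose that $A$ and $B$ are not yet exceptional and violate (iii). Neither is common. By (i), the two links are provided by distinct regular clusters $E$ and $F$ of the other run. These meet different halves of at least one of $A,B$, say $A$.

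Choose a point in each consecutive intersection of the cycle $A,E,B,F$. Call the passage through a cluster a *jump* if its two chosen points lie in different halves. The block between those halves is ripe at $t_r$. By (i), the blocks of the jumps are pairwise disjoint, and the jump in $A$ has a block that was free at $t_{r-1}$. A jump whose block was not free connects clusters at distance $2$.

The free jumps therefore form a cyclic sequence of $j\in\{1,2,3,4\}$ disjoint free blocks of size $s^2$, all ripe at $t_r$. Each ends within bounded distance of the start of the next. There are at most $n^jM^{O(1)}$ candidate sequences, and each is ripe with probability at most $n^{-0.99j}$. Declaring $A$ exceptional for each such sequence adds at most $n^{0.04+O(\epsilon)}$ exceptions in expectation.

By Markov's inequality, w.h.p. the three conditions add at most $n^{0.99}$ exceptions in every stage. The total is at most $(R+1)(n^{0.991}+n^{0.99})\le n^{0.992}$. ∎

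## E Proof of Lemma 5.4

The conclusion of Lemma 5.3 at each level is a property of the history. In this section, we include it in the meaning of "good".

Fix $\delta>0$. Condition on a good history at time $t_{r-1}$ for which $x=D(t_{r-1})/n$ lies in $[n^{-3\beta},1-\delta]$. Run 1 has $(1-o(1))xk$ non-common regular clusters and at least $(\delta-o(1))k$ common ones. Let $Y$ count the isolated pairs with one cluster of each type, for $\lambda=1/10$. By (1), $\mathbf EY\ge\delta xk/20$. Since $Y\le xk$, we have
$$\Pr[Y\ge\delta xk/40]\ge\delta/40 .$$

If an isolated pair fails to merge, one of its members lies in an irregular or exceptional cluster at time $t_r$. So, if the history stays good, all but $2n^{0.992}=o(xk)$ of these pairs merge. Each such merge makes $s$ more points non-common. Hence, with conditional probability at least $\delta/40$, either the history stops being good or
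$$D(t_r)\ge(1+\delta/50)\,D(t_{r-1}).$$

Start from Lemma 5.2 and take $\delta=1/2$. Since $D$ never decreases, $\lceil302\beta\log n\rceil$ such increases bring $D$ above $n/2$. By Chernoff's bound and the choice of $\beta$, w.h.p. this happens within $R/8$ stages. For any fixed $\delta$, a bounded number of further increases brings $D$ above $(1-\delta)n$. W.h.p. this takes at most another $R/8$ stages. ∎

## F Proof of Theorem 4.2

Let $\mathcal P$ and $\mathcal P'$ be the partitions at time $t_R$. By (G1), w.h.p. their parts have at most $M$ points. For a union $S'$ of parts of $\mathcal P'$, put $\phi(A)=|A\cap S'|/|A|$ and
$$\Phi_r(S')=\frac1n\sum_A|A|\left(\phi(A)-\frac{|S'|}{n}\right)^2,\qquad\Phi_r=\max_{S'}\Phi_r(S'),$$
where $A$ ranges over the clusters of run 1 at time $t_{r-1}$. By the Cauchy–Schwarz inequality, the left-hand side in the theorem is at most $n\sqrt{\Phi_{R+1}}$. So it suffices to show that $\mathbf E\Phi_{R+1}\to0$.

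No merge increases $\Phi_r(S')$. Merging two clusters $A,B$ of size $s$ decreases it by $\Delta_{AB}^2/(2k)$, where $\Delta_{AB}=\phi(A)-\phi(B)$.

Fix $\lambda\in(0,1)$ and an integer $J$, and let $r_2<r\le r_2+J$. Call a merge of two regular clusters of level $r$ in run 1 *useful* if its block is early and no part of $\mathcal P'$ meets both clusters. Let $Y$ be the number of useful merges.

**There are many useful merges.** Apply (1) with the history $\mathcal H_{t_{r-1},0}$, for which all blocks between current clusters are free. The expected number of early merges is at least $\lambda k/2-\lambda^2k-o(k)$.

Suppose that an early merge of $A$ and $B$ is not useful. If $A$ and $B$ are linked at time $t_r$, then the cluster containing them at that time is irregular, exceptional, or common. By Lemmas 5.1, 5.3 and 5.4, this accounts for $o(k)$ merges in expectation.

Otherwise, $A$ and $B$ are first linked in a stage $j$ with $r<j\le R$. Let $E$ be a cluster of run 2 at time $t_j$ that meets both. If $E$ is regular, its halves meet $A$ and $B$ respectively, so they were already linked at time $t_{j-1}$. Then $E$ is not common, and it is exceptional by (i). W.h.p. there are at most $2Rn^{0.992}$ irregular or exceptional clusters $E$, and each accounts for at most $M$ merges. This is again $o(k)$. Therefore
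$$\mathbf EY\ge\lambda k/2-\lambda^2k-o(k).\tag{3}$$

**Useful merges mix every $S'$.** Now condition on $\mathcal H_{t_{r-1},t_R}$. This determines $\mathcal P'$ and the clusters of run 1 at time $t_{r-1}$. The block of every useful merge is free for this history. For each $S'$, let
$$X(S')=\sum_{\{A,B\}}(1-\Delta_{AB}^2)\,\mathbf 1[A\times B\text{ is early}],$$
summed over the pairs of regular clusters of level $r$ in run 1 whose blocks are free.

This is an increasing function of the free similarities. Under $\Pr_0$, it is a sum of independent variables in $[0,1]$. For a good history, (G3) shows that the sum of $\Delta_{AB}^2$ over all regular pairs is $k^2(\Phi_r(S')-o(1))$. Hence the mean of $X(S')$ under $\Pr_0$ is at most
$$\lambda k/2-\lambda k\,\Phi_r(S')+o(k).$$

By Lemma A.2 and Bernstein's inequality, $X(S')$ exceeds this bound by more than $\lambda^2k$ with probability at most $e^{-\lambda^3k/2}$. The partition $\mathcal P'$ has at most $n/2^{R+1}+n^{0.991}=o(k)$ parts, so there are only $2^{o(k)}$ sets $S'$. Thus, w.h.p., for all $S'$ simultaneously,
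$$\sum_{\text{useful}}\Delta_{AB}^2\ \ge\ Y-X(S')\ \ge\ Y-\lambda k/2-\lambda^2k+\lambda k\,\Phi_r(S')-o(k).$$
It follows that, w.h.p.,
$$\Phi_{r+1}\le\Big(1-\frac\lambda2\Big)\Phi_r+\frac{\lambda k/2+\lambda^2k-Y}{2k}+o(1).$$

All terms are bounded, so we may take expectations. By (3),
$$\mathbf E\Phi_{r+1}\le(1-\lambda/2)\,\mathbf E\Phi_r+\lambda^2+o(1).$$
Iterating over the $J$ stages gives $\limsup_n\mathbf E\Phi_{R+1}\le(1-\lambda/2)^J+2\lambda$. Finally, let $J\to\infty$ and then $\lambda\to0$. ∎

## G Remaining Proofs of Section 4

*Proof of Corollary 4.3.* (1) Apply Theorem 4.2 with $\epsilon/2$, so that both cuts into $q$ clusters are coarser than $\mathcal P$ and $\mathcal P'$. Select each index $a$ independently with probability $1/2$. Let $S$ and $S'$ be the unions of the selected clusters. Since $\sum_{a,b}(|S_a\cap S'_b|-|S_a||S'_b|/n)=0$, we have
$$\mathbf E\Big[|S\cap S'|-\frac{|S||S'|}{n}\Big]=\frac14\sum_a\Big(|S_a\cap S_a'|-\frac{|S_a||S'_a|}{n}\Big).$$
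The left-hand side is at most $\delta_nn$ in absolute value.

(2) Fix trees that satisfy Theorem 4.2 with $\epsilon=1/2$, and sample three independent uniform points. With two points fixed, the resolution in $T$ is constant as the third point ranges over any part of $\mathcal P$ that avoids those two. The same holds for $T'$ and $\mathcal P'$.

So we may replace one sample point by an independent copy, in $T'$ only, and change each joint probability of resolutions by $o(1)$. After three replacements, the two resolutions are independent. By symmetry of the sample, each is uniform over the three possibilities, up to $o(1)$.

(3) Call a point of $V-v$ *fixed* if its leaf has the same position in both trees. Triples of fixed points are resolved in the same way. By (2), at most $(3^{-1/3}+o(1))n$ points are fixed.

For every other point, the position of its parent in $T$ is counted by $d_v$, and each position arises at most twice. So $d_v(T,T')\ge0.15n$ w.h.p. By symmetry and Markov's inequality, w.h.p. this holds for all but $o(n)$ choices of $v$. ∎

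*Proof of Corollary 4.4.* Let $Y$ be an $n\times d$ standard Gaussian matrix. Let $G$ be symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. If $d/n^3\to\infty$, then the total variation distance between $YY^\top$ and $dI+\sqrt d\,G$ tends to zero (Bubeck et al., 2016; Jiang and Li, 2015).

The normalized rows $x_i$ of $Y$ are uniform on the sphere. We may therefore replace $\sqrt d\langle x_i,x_j\rangle$ by
$$G_{ij}\big((1+G_{ii}/\sqrt d)(1+G_{jj}/\sqrt d)\big)^{-1/2}.$$
W.h.p. all $|G_{ii}|\le\log d$. Given such a diagonal, these variables are independent Gaussians of variance $1+O(\log d/\sqrt d)$.

Put $y_{ij}=2\sqrt d-\sqrt{2d}\,\|x_i-x_j\|$, which is a decreasing affine function of the distance. Then $\sqrt d\langle x_i,x_j\rangle=y_{ij}-y_{ij}^2/(4\sqrt d)$. After the replacement, the density of $y_{ij}$ on $[-\log d,\log d]$ is therefore $1+O(\log^3d/\sqrt d)$ times the standard Gaussian density. The remaining mass is $O(1/d)$.

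Squared Hellinger distance is subadditive over independent coordinates, and $n^2\log^6d/d\to0$. So $(y_{ij})$ is within $o(1)$ in total variation of an i.i.d. standard Gaussian array, and both results transfer. ∎

*Proof of Proposition 4.5.* Single linkage joins two points at their minimax path distance, which is attained by their path in the minimum spanning tree. If this path avoids $v$, then deleting $v$ leaves the distance unchanged. The expected diameter of the minimum spanning tree of the complete graph with i.i.d. continuous weights is $O(n^{1/3})$ (Addario-Berry et al., 2009). By symmetry, $v$ lies on one of the three paths of a given triple with probability $O(n^{-2/3})$. ∎
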